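\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{Posterior properties of the Weibull regression model for censored and truncated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a necessary and sufficient condition for posterior propriety in Weibull regression. It holds for every design with an intercept, every mixture of exact, right-, left- and interval-censored observations, and every pattern of left and right truncation. The prior is any log-linear density on the coefficients combined with any measure on the shape parameter. The condition follows from the exact order of the integrated likelihood over the whole range of the shape. For the family of priors that Ramos and Ramos studied in one right-censored sample, it reduces to linear programming, settles the cases they left open and corrects one of their statements. As applications, we show that the usual reference and Jeffreys priors give improper posteriors at every sample size when all units enter late, that propriety can depend on the covariates in a way no rank condition detects, and we determine which posterior moments are finite.
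\end{abstract}

\end{frontmatter}

\section{Introduction}

Lifetimes in engineering and medicine are often described by the Weibull distribution \cite{weibull}, whose density is
\begin{equation}\label{pdf}
f(x\,|\,\eta,\beta)=\beta\eta^\beta x^{\beta-1}e^{-(\eta x)^\beta},\qquad x>0,
\end{equation}
with scale parameter $\eta>0$ and shape parameter $\beta>0$. The Jeffreys, reference and matching priors of this model, derived in Sun \cite{sun}, have infinite mass, so the existence of the posterior has to be proved.

Ramos and Ramos \cite{ramos} studied this question for one right-censored sample with $m$ failures and the priors
\begin{equation}\label{oldprior}
\pi(\eta,\beta)\propto e^{-p/\beta}\eta^r\beta^q .
\end{equation}
Their main theorem has three parts. The posterior is improper if $r\neq-1$. If $r=-1$, $p=0$ and there are two distinct failure times, it is proper exactly when $q>-m$. If $r=-1$, $p=0$ and $m\leq 1$, it is stated to be improper. Related one-sample criteria are available for the generalized gamma family \cite{power} and for Weibull record values \cite{records}. The nonexistence of posterior moments was studied by Sun and Speckman \cite{speckman}; see also Bousquet \cite{bousquet}, who restores them by bounding the shape from below.

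With one right-censored sample, $\eta$ can be integrated out in closed form. This fails in regression, where the results known to us are sufficient conditions. Kim and Ibrahim \cite{kim} treat right-censored Weibull regression, Roy and Dey \cite{roy} treat generalized extreme value errors, and other error laws are considered in \cite{vallejos,genton,yu}. The last three papers work with the uncensored or the interval-censored subsample and bound the other factors of the likelihood by one. That argument cannot give necessary conditions. We know of no general criterion that allows truncation.

In this paper we solve the problem for Weibull regression under the general censoring and truncation scheme of Turnbull \cite{turnbull}. The factor $\eta^r$ becomes an arbitrary log-linear density on the coefficients, and $e^{-p/\beta}\beta^q\,d\beta$ becomes an arbitrary measure. We make no assumption on ranks, ties or the number of failures. We integrate out the coefficients and find the order of the result, up to constant factors, for every $\beta$. The exponents are optimal values and dimensions of optimal sets in piecewise linear programs.

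Several ingredients have earlier counterparts. The cone condition in Corollary \ref{family}(b) is an overlap condition of the kind used by Silvapulle and Burridge \cite{silvapulle} for maximum likelihood and by Chen and Shao \cite{chen} for binary regression. The condition $S=\emptyset$ in the same corollary extends the linear programming test of Rubio and Genton \cite{genton}. Dimensions of polyhedral cones also govern posterior tails in separated binary regression \cite{karakus}. Our proofs use Hoffman's error bound \cite{hoffman} and a lexicographic choice of optimal point, an idea taken from the nucleolus \cite{schmeidler} and from the analysis of exponential penalties by Cominetti and San Mart\'in \cite{cominetti}.

Section 2 states the main theorem and its consequences for the family (\ref{oldprior}) and for moments. Section 3 applies it to objective priors under several sampling schemes. Section 4 treats the proportional hazards parametrization, and Section 5 contains closing remarks. The main theorem is proved in the appendices.

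\section{Posterior distribution}

Let $X_1,\ldots,X_n$ be independent, with $X_i\sim$ Weibull$(\eta_i,\beta)$ and $\eta_i=\exp(z_i^\top\theta)$. Here $\theta\in\R^d$, and each $z_i\in\R^d$ is known and has first coordinate $1$. Unit $i$ is sampled conditionally on $X_i\in(u_i,v_i]$, where $0\leq u_i<v_i\leq\infty$. Its record is of one of two kinds:
\begin{itemize}
\item \emph{exact} ($\delta_i=1$): $X_i=a_i=b_i$, a finite number in $(u_i,v_i]$;
\item \emph{censored} ($\delta_i=0$): $X_i\in(a_i,b_i]$, where $u_i\leq a_i<b_i\leq v_i$.
\end{itemize}
Censoring and truncation are noninformative. Put $m=\sum_i\delta_i$, $\lambda_i=\eta_i^\beta$ and $w_i=w_i(\beta)=a_i^\beta-u_i^\beta$. The likelihood is
\begin{equation}\label{lik}
L(\theta,\beta)=\prod_{i=1}^n e^{-\lambda_iw_i}\,
\frac{\big(\beta\lambda_ia_i^{\beta-1}\big)^{\delta_i}\big(1-e^{-\lambda_i(b_i^\beta-a_i^\beta)}\big)^{1-\delta_i}}{1-e^{-\lambda_i(v_i^\beta-u_i^\beta)}},
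\end{equation}
where $e^{-\infty}=0$ and a factor with exponent zero equals $1$. We consider the priors
\begin{equation}\label{prior}
\pi(d\theta,d\beta)=e^{s^\top\theta}\,d\theta\,\nu(d\beta),
\end{equation}
where $s\in\R^d$ and $\nu$ is any nonzero $\sigma$-finite Borel measure on $(0,\infty)$. For $d=1$ we have $\eta^r\,d\eta=e^{s\theta}\,d\theta$ with $s=r+1$. The posterior is proper if and only if $\int M_s\,d\nu<\infty$, where
\begin{equation*}
M_s(\beta)=\int_{\R^d}L(\theta,\beta)\,e^{s^\top\theta}\,d\theta .
\end{equation*}

We now define the quantities that determine $M_s$. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and let
\begin{gather*}
A=\{i:a_i>u_i\},\qquad F=\{i:b_i<v_i=\infty\},\\
\sigma_i=\one(a_i>0),\qquad \tau_i=\one(u_i>0).
\end{gather*}
Every exact record belongs to $A$. Let $\varphi_i(x)=-x$ for an exact record and $\varphi_i(x)=x^-\one(b_i<\infty)$ for a censored one, and let $\chi_i(x)=x^-\one(v_i<\infty)$. For $y\in\R^d$ define
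\begin{align*}
\Phi(y)&=\sum_{i=1}^n\big\{\varphi_i(z_i^\top y)-\chi_i(z_i^\top y)\big\},\\
\Phi_\infty(y)&=\sum_{i=1}^n\big\{\varphi_i(z_i^\top y+\log b_i)-\chi_i(z_i^\top y+\log v_i)\big\},\\
\Phi_0(y)&=\sum_{i=1}^n\big\{\varphi_i(z_i^\top y-\sigma_i)-\chi_i(z_i^\top y-\tau_i)\big\},
\end{align*}
where terms with an infinite argument are zero. Each function is paired with a polyhedron. The first two are
\begin{equation*}
K=\{y:z_i^\top y\leq0,\ i\in A\},\qquad D_\infty=\{y:z_i^\top y\leq-\log a_i,\ i\in A\}.
\end{equation*}
Because of the intercept, $K\neq\{0\}$ and $D_\infty\neq\emptyset$. On $K$ we have
\begin{equation}\label{phiK}
\Phi(y)=\sum_{i\in F}(z_i^\top y)^-\geq0 .
\end{equation}
By (\ref{phiK}) and compactness of the unit sphere, the set
\begin{equation*}
J=\{\beta>0:\ \beta\,\Phi(y)>s^\top y\ \text{ for all }y\in K\setminus\{0\}\}
\end{equation*}
is either empty or an interval $(\beta_*,\infty)$ with $\beta_*\geq0$.

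The third polyhedron is defined when $s^\top y\leq0$ on $K$, as happens if $s=0$ or $J=(0,\infty)$. Then the linear program
\begin{equation}\label{lp}
\kappa=\max\{s^\top y:\ z_i^\top y\leq1+\tau_i,\ i\in A\}
\end{equation}
is feasible and bounded. Among its solutions choose $y^*$ so that the list of the numbers $(z_i^\top y^*-\tau_i)^+$, $i\in A$, sorted in decreasing order, is lexicographically smallest. Such a point is obtained by minimizing in turn the sum of the $j$ largest entries, $j=1,2,\ldots$, each of which is a nonnegative convex piecewise affine function. Put
\begin{gather*}
\alpha_i=(z_i^\top y^*-\tau_i)^+\in[0,1],\qquad B=\{i\in A:\alpha_i>0\},\\
D_0=\{y:\ z_i^\top y=\tau_i+\alpha_i\ (i\in B),\ \ z_i^\top y\leq\tau_i\ (i\in A\setminus B)\},\\
g=\max\Big\{\sum_{i\in I}\alpha_i:\ I\subseteq B,\ (z_i)_{i\in I}\text{ linearly independent}\Big\},\\
G_s(\beta)=\sup_{\theta\in\R^d}\Big\{s^\top\theta-\sum_{i\in A}w_i(\beta)\,e^{\beta z_i^\top\theta}\Big\}.
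\end{gather*}
For the flat prior $s=0$ all of this simplifies: we take $y^*=0$, and then $B=\emptyset$, $g=0$, $G_0\equiv0$ and $D_0=\{y:z_i^\top y\leq\tau_i,\ i\in A\}$.

Finally, for $j\in\{0,\infty\}$ let
\begin{equation*}
h_j=\min_{y\in D_j}\Phi_j(y),\qquad k_j=\dim\{y\in D_j:\Phi_j(y)=h_j\},
\end{equation*}
and let $k_*=\dim\{y\in K:\beta_*\Phi(y)=s^\top y\}$. The dimension of a finite union of polyhedra is the largest dimension of its members. The proof in Appendix B shows that these minima are attained whenever they are used. We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants, which may depend on the data and on $s$.

\begin{theorem}\label{main}
Consider the likelihood (\ref{lik}) and the prior (\ref{prior}).
\begin{itemize}
\item[(i)] $M_s(\beta)<\infty$ if and only if $\beta\in J$.
\item[(ii)] If $J=(\beta_*,\infty)$, then $M_s\asymp W$ on $J$, where
\begin{equation*}
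W(\beta)=\begin{cases}
\beta^{m-d+k_\infty}e^{-h_\infty\beta}, & \beta\geq\beta_*+\frac12,\\[3pt]
(\beta-\beta_*)^{-k_*}, & \beta<\beta_*+\frac12,\ \beta_*>0,\\[3pt]
e^{G_s(\beta)}\beta^{h_0-d+g/2}\big(\log\frac1\beta\big)^{k_0}, & \beta<\frac12,\ \beta_*=0.
\end{cases}
\end{equation*}
If $\beta_*=0$, then $G_s(\beta)=\kappa\beta^{-1}\log(1/\beta)+O(\beta^{-1})$ as $\beta\to0$, and $\kappa>0$ unless $s=0$.
\item[(iii)] The posterior is proper if and only if $\nu$ is concentrated on $J$ and $\int_JW\,d\nu<\infty$.
\end{itemize}
\end{theorem}

For the regression form of (\ref{oldprior}) the criterion involves only linear programs. Let
\begin{equation*}
S=\{y\in D_\infty:\ z_i^\top y\geq-\log b_i\ \text{ whenever }b_i<v_i\}.
\end{equation*}
Without truncation, $S$ is the set of coefficients that fit the data perfectly, in the sense that $1/\eta_i\in[a_i,b_i]$ for every $i$.

\begin{corollary}\label{family}
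Let $\pi(\theta,\beta)\propto e^{s^\top\theta}e^{-p/\beta}\beta^q$, with $s\in\R^d$ and $p,q\in\R$. The posterior is proper if and only if all of the following hold:
\begin{itemize}
\item[(a)] $s=0$;
\item[(b)] no $y\neq0$ satisfies $z_i^\top y\leq0$ for all $i\in A$ and $z_i^\top y\geq0$ for all $i\in F$;
\item[(c)] either $p>0$, or $p=0$ and $q>d-1-h_0$;
\item[(d)] either $S=\emptyset$, or $q<d-1-m-\dim S$.
\end{itemize}
Here, with $n_0=\#\{i:u_i=0<a_i,\ v_i<\infty\}$,
\begin{equation}\label{h0}
h_0=n_0+\min\Big\{\sum_{i\in F}(z_i^\top y-\sigma_i)^-:\ z_i^\top y\leq\tau_i\text{ for all }i\in A\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
The shape prior has full support, so propriety requires $J=(0,\infty)$. If this holds with $s\neq0$, then $\kappa>0$ and $W(\beta)e^{-p/\beta}\beta^q\geq e^{1/\beta}$ for small $\beta$, so the posterior is improper. Let $s=0$. By (\ref{phiK}), $J=(0,\infty)$ is equivalent to (b), which we now assume.

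The function $e^{-p/\beta}\beta^{q+h_0-d}\{\log(1/\beta)\}^{k_0}$ is integrable at zero exactly when (c) holds. On $D_0$, an exact record satisfies $z_i^\top y\leq\tau_i\leq\sigma_i$, so $\varphi_i(x)$ may be replaced by $x^-$. The summands of $\Phi_0$ with $v_i=\infty$ then add up to the sum in (\ref{h0}). A summand with $v_i<\infty$ equals $(z_i^\top y-\sigma_i)^--(z_i^\top y-\tau_i)^-$. This is zero unless $u_i=0<a_i$, in which case $z_i^\top y\leq0$ and it equals $1$. This proves (\ref{h0}).

In the same way, on $D_\infty$ the $i$th summand of $\Phi_\infty$ equals
\begin{equation*}
(z_i^\top y+\log b_i)^--(z_i^\top y+\log v_i)^-\geq0 .
\end{equation*}
It vanishes if and only if $b_i=v_i$ or $z_i^\top y\geq-\log b_i$. Thus $h_\infty>0$ if $S=\emptyset$, and otherwise $h_\infty=0$ and $k_\infty=\dim S$. Integrability at infinity is therefore equivalent to (d).
\end{proof}

A posterior moment $\E[\beta^je^{c^\top\theta}]$ is finite exactly when Theorem \ref{main}(iii) holds with $s+c$ and $\beta^j\nu(d\beta)$ in place of $s$ and $\nu$. This decides the existence of all moments of the shape, of the scales $\eta_i$ and of their ratios, under every prior (\ref{prior}). For power priors we can also treat the coefficients themselves.

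\begin{corollary}\label{moments}
Suppose that $\pi(\theta,\beta)\propto\beta^q$ gives a proper posterior. Then $\E[e^{c^\top\theta}]=\infty$ for every $c\neq0$. If moreover $S=\emptyset$ and $j>0$, then $\E[\beta^j]<\infty$, and $\E[|\theta|^j]<\infty$ if and only if $j<q+1+h_0-d$.
\end{corollary}

\begin{proof}
The first two statements follow from Corollary \ref{family}. For the third, let $M^{(j)}(\beta)=\int|\theta|^jL\,d\theta$. For each $\varepsilon>0$ there is $C$ such that
\begin{equation}\label{dom}
|y|^j\leq C\sum_{c\in\{-\varepsilon,\varepsilon\}^d}e^{c^\top y},\qquad y\in\R^d.
\end{equation}
Fix $\beta_1>0$. By condition (b), $\beta_1/2$ lies in the set $J$ of each such $c$ when $\varepsilon$ is small. Theorem \ref{main} then gives $M^{(j)}(\beta)\leq C\beta^me^{-h_\infty\beta}$ for $\beta\geq\beta_1$, with $h_\infty>0$. So only small $\beta$ matter.

Put $\ell=\log(1/\beta)$ and $\theta=\ell y/\beta$, and use the estimate (\ref{small}) of Appendix B. For small $\beta$ we get
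\begin{equation*}
C^{-1}\beta^{h_0-d-j}\leq M^{(j)}(\beta)\leq C\beta^{h_0-d-j}\ell^{\,k_0+j}.
\end{equation*}
The upper bound follows from (\ref{dom}) and Proposition \ref{laplace}. For the lower bound, integrate over the points $y$ that are within $1/\ell$ of a minimizer of $\Phi_0$ on $D_0$ and satisfy $|y|\geq1/(2\ell)$; they form a set of volume $\asymp\ell^{-d}$. Multiplying by $\beta^q$ and integrating gives the result.
\end{proof}

\section{Applications}

We pay particular attention to the two priors
\begin{equation*}
\pi_R(\theta,\beta)\propto\beta^{-1},\qquad\pi_J(\theta,\beta)\propto\beta^{d-1}.
\end{equation*}
The first is flat in $(\theta,\log\beta)$, and for $d=1$ it is the reference prior $1/(\eta\beta)$. The second is the Jeffreys prior computed from complete data, which for $d=1$ is $1/\eta$. The uniform and maximal data information priors considered in \cite{ramos} have $s\neq0$, so they give improper posteriors under every scheme of censoring and truncation.

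We begin with the setting of \cite{ramos}.

\begin{proposition}\label{one}
Consider one untruncated right-censored sample with positive times $x_1,\ldots,x_n$, and let $h=\sum_i\delta_i\log(x_{\max}/x_i)$. The prior (\ref{oldprior}) gives a proper posterior if and only if $r=-1$, $m\geq1$ and one of the following holds:
\begin{itemize}
\item[(i)] $h>0$ and $p>0$;
\item[(ii)] $h>0$, $p=0$ and $q>-m$;
\item[(iii)] $h=0$, $p>0$ and $q<-m$.
\end{itemize}
\end{proposition}

\begin{proof}
Here $d=1$, $A$ contains all units and $F$ consists of the failures. Condition (b) means $m\geq1$, and (\ref{h0}) gives $h_0=m$. If $m\geq1$, then $S$ is empty when $h>0$ and is a point when $h=0$. Apply Corollary \ref{family}.
\end{proof}

In particular, item (iii) of Theorem 2.1 in the arXiv version of \cite{ramos} needs a correction: one failure can suffice if some unit is censored later. For a failure at time $1$, a unit censored at time $2$ and the prior $1/\eta$, the normalizing constant is $\int_0^\infty(1+2^\beta)^{-1}d\beta=1$.

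Next we allow covariates and all types of censoring. Let $N$ be the number of records with $0<a_i\leq b_i<\infty$, that is, those that are exact or censored on both sides.

\begin{proposition}
Suppose that there is no truncation. Then $h_0=N$ in (\ref{h0}). The prior $\pi_R$ gives a proper posterior if and only if condition (b) holds, $N>d$, and either $S=\emptyset$ or $m+\dim S<d$. The prior $\pi_J$ does so if and only if condition (b) holds, $N\geq1$ and $S=\emptyset$.
\end{proposition}

\begin{proof}
We have $n_0=0$ and $\tau_i=0$. Each of the $N$ records lies in $A\cap F$ and has $\sigma_i=1$, so it contributes at least $1$ to (\ref{h0}). At $y=0$ the sum equals $N$. Apply Corollary \ref{family} with $q=-1$ and with $q=d-1$.
\end{proof}

Thus the absence of a perfect fit, which is assumed in the sufficient conditions of \cite{genton,yu} for other error laws, is not necessary for $\pi_R$. With $d=1$ and the two records $(1,2]$ and $(2,3]$, the set $S$ is a point; $\pi_R$ gives a proper posterior and $\pi_J$ does not.

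Truncation changes the conclusions considerably.

\begin{proposition}
If $u_i>0$ for every $i$, then $\pi(\theta,\beta)\propto\beta^q$ gives a proper posterior if and only if condition (b) holds, $S=\emptyset$ and $q>d-1$. In particular, $\pi_R$ and $\pi_J$ give improper posteriors for every sample size. If $v_i<\infty$ for every $i$, then every prior (\ref{prior}) with $s=0$ gives an improper posterior.
\end{proposition}

\begin{proof}
Let $e_1=(1,0,\ldots,0)^\top$. In the first case $n_0=0$, and $y=e_1$ is feasible in (\ref{h0}) with value $0$. Condition (c) becomes $q>d-1$, and then (d) forces $S=\emptyset$. In the second case $F=\emptyset$, so $\Phi(-e_1)=0$ and $J=\emptyset$.
\end{proof}

When only some units enter late, $h_0$ need not be an integer.

\begin{proposition}
Let $z_i=(1,t_i)^\top$ and $v_i=\infty$ for all $i$. Suppose that units $1,\ldots,m$ are exact and left-truncated, with covariates $t_i\in[0,1]$ whose maximum is $1$, and that the points $(t_i,\log a_i)$, $i\leq m$, are not collinear. Suppose that the only other unit is untruncated, has covariate $0$ and is right-censored at a positive time. Then $\pi_R$ gives a proper posterior if and only if
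\begin{equation*}
\sum_{i=1}^m(1-t_i)>2 .
\end{equation*}
\end{proposition}

\begin{proof}
Noncollinearity gives (b) and $S=\emptyset$. A feasible point of (\ref{h0}) has $y_1\leq0$ and $y_1+y_2\leq1$. Hence $z_i^\top y=(1-t_i)y_1+t_i(y_1+y_2)\leq t_i$, with equality at the feasible point $(0,1)^\top$. So $h_0=\sum_{i\leq m}(1-t_i)$, and (c) reads $h_0>2$.
\end{proof}

For example, the covariates $(0.1,0.2,0.3,1)$ give a proper posterior and $(0.4,0.5,0.6,1)$ give an improper one. Corresponding minors of the two design matrices have the same signs, so no criterion based on ranks and numbers of failures can tell them apart. The logarithmic factor in Theorem \ref{main} also occurs. Keep the censored unit and take instead two left-truncated failures with covariates $-1$ and $1$. Then $\Phi_0(y)=2-2y_1$ is minimized on the segment $y_1=0$, $|y_2|\leq1$, and $M_0(\beta)\asymp\log(1/\beta)$ as $\beta\to0$.

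\section{Other parametrization}

Using $1/\eta_i$ as the scale only changes the signs of $\theta$ and $s$. A different class of priors arises from the proportional hazards coefficients $\gamma=\beta\theta$, for which $\lambda_i=\exp(z_i^\top\gamma)$. For $c\in\R^d$ and $j\in\{0,\infty\}$, let $h_j(c)$ be the minimum of $\Phi_j(y)-c^\top y$ on $D_j$ and let $k_j(c)$ be the dimension of the set of minimizers. Here $D_0$ is the polyhedron for $s=0$.

\begin{corollary}
The prior $e^{c^\top\gamma}\,d\gamma\,\nu(d\beta)$ gives a proper posterior if and only if $\Phi(y)>c^\top y$ for all $y\in K\setminus\{0\}$ and
\begin{equation*}
\int_{(0,\frac12)}\beta^{h_0(c)}\Big(\log\frac1\beta\Big)^{k_0(c)}d\nu+\int_{[\frac12,\infty)}\beta^{m+k_\infty(c)}e^{-h_\infty(c)\beta}\,d\nu<\infty .
\end{equation*}
\end{corollary}

\begin{proof}
Multiplying $L$ by $e^{c^\top\gamma}$ subtracts $c^\top y$ from $\Phi$, $\Phi_\infty$ and $\Phi_0$ in the estimates (\ref{mid})--(\ref{small}) of Appendix B. Apply the proof of Theorem \ref{main}(i) with $c$ in place of $s/\beta$. If the cone condition fails, the integral over $\gamma$ is infinite for every $\beta$. If it holds, the integral is $\asymp1$ on compact subsets of $(0,\infty)$, and $\Phi_j(y)-c^\top y$ grows linearly on $D_j$ by Proposition \ref{growth}. Now apply Proposition \ref{laplace} to these two functions, with $t=\beta$ and with $t=\log(1/\beta)$. In both cases $d\gamma=t^d\,dy$, which gives the two integrands.
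\end{proof}

Since $d\theta=\beta^{-d}d\gamma$, this corollary also decides which posterior moments of the hazard ratios $e^{c^\top\gamma}$ are finite under any prior (\ref{prior}) with $s=0$.

\section{Discussion}

Theorem \ref{main} reduces posterior propriety in Weibull regression to a one-dimensional integral, for every prior (\ref{prior}) and every censored and truncated sample. For the usual objective priors, Corollary \ref{family} can be checked by linear programming before any simulation is run. The check matters most under delayed entry, where priors that are safe for right-censored samples can fail however many failures are observed. When a power prior does give a proper posterior, the scales have no finite posterior mean, and Corollary \ref{moments} says when the coefficients have one.

The results carry over to any prior bounded above and below by constant multiples of (\ref{prior}), but they do not cover arbitrary priors on $\theta$. Under right truncation $\Phi_\infty$ need not be convex, so computing $h_\infty$ may require a linear program for each of its affine pieces. Corollary \ref{family} avoids this, because it only needs to know whether $h_\infty$ is zero.

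\section*{Appendix A - Preliminaries}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The letters $C$, $\varepsilon$ and $\varepsilon'$ denote positive constants that may change from line to line. We use Hoffman's bound \cite{hoffman} in the following form. If $\rho_j$ are finitely many affine functions on a Euclidean space and $D=\{y:\rho_j(y)\leq0\text{ for all }j\}$ is nonempty, then there is $C$ such that
\begin{equation}\label{hoff}
\dist(y,D)\leq C\max_j\rho_j(y)^+\quad\text{for all }y .
\end{equation}
An empty maximum is read as zero.

\begin{definition}
A continuous function on a Euclidean space is \emph{piecewise affine} if the space is a finite union of polyhedra on each of which it is affine. Such a function is Lipschitz. A function $f$ \emph{grows linearly} on $D$ if $f(y)\geq\varepsilon|y|-C$ for all $y\in D$.
\end{definition}

\begin{proposition}\label{growth}
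Let $j\in\{0,\infty\}$ and suppose that $\Phi(y)>c^\top y$ on $K\setminus\{0\}$. Then $\Phi_j(y)-c^\top y$ grows linearly on $D_j$.
\end{proposition}

\begin{proof}
By homogeneity and compactness, $\Phi(y)-c^\top y\geq\varepsilon|y|$ on $K$. By (\ref{hoff}), $\dist(y,K)$ is bounded on $D_j$. The claim follows because $\Phi$ is Lipschitz and $\Phi_j-\Phi$ is bounded.
\end{proof}

The next estimate gives all three regimes of Theorem \ref{main}. Integration over a space of dimension zero means evaluation at its only point.

\begin{proposition}\label{laplace}
Let $V$ be a Euclidean space, $f$ a piecewise affine function on $V$, $c\in V$, and $D=\{y:\rho_j(y)\leq0\text{ for all }j\}$ a nonempty polyhedron as above. Suppose that $tf(y)-c^\top y$ grows linearly on $D$ for each sufficiently large $t$. Then $f$ attains its minimum $h$ over $D$ on a finite union of polyhedra, of dimension $k$ say, and for each $\omega>0$
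\begin{equation*}
Z(t,\omega)=\int_V\exp\Big\{-tf(y)+c^\top y-\omega\sum_je^{t\rho_j(y)}\Big\}dy\asymp t^{k-\dim V}e^{-ht}
\end{equation*}
as $t\to\infty$. Moreover, there are $C$, $P$ and $t_0$ such that
\begin{equation}\label{unif}
Z(t,\omega)\leq C\omega^{-P}t^{k-\dim V}e^{-ht}\qquad(t\geq t_0,\ 0<\omega\leq1).
\end{equation}
\end{proposition}

\begin{proof}
Write $D$ as a finite union of nonempty polyhedra $Q$ on which $f$ is affine. If $f$ were unbounded below on some $Q$, it would have negative slope along a ray in $Q$, contradicting the hypothesis for large $t$. So $f$ attains its minimum $h_Q$ over $Q$ on a polyhedron $T_Q$. We have $h=\min_Qh_Q$ and $k=\max\{\dim T_Q:h_Q=h\}$. Since $f$ is constant on $T_Q$, the hypothesis gives
\begin{equation}\label{decay}
c^\top y\leq C-\varepsilon|y|\qquad(y\in T_Q).
\end{equation}

For the lower bound, fix a $k$-dimensional ball in some $T_Q$ with $h_Q=h$, and add to it all orthogonal vectors of length at most $1/t$. The resulting set has volume $\asymp t^{k-\dim V}$. On it $tf\leq th+C$, $t\rho_j\leq C$ and $|c^\top y|\leq C$, so the integrand is at least a constant multiple of $e^{-ht}$.

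Since $Z$ is nonincreasing in $\omega$, it remains to prove (\ref{unif}). Let $\rho(y)=\max_j\rho_j(y)^+$. Given $y\in V$, let $y'$ be the nearest point of $D$, choose $Q$ containing $y'$, and let $y''$ be the point of $T_Q$ nearest to $y'$. Applying (\ref{hoff}) to $D$ and to $T_Q$ gives
\begin{equation*}
|y-y'|\leq C\rho(y),\qquad|y'-y''|\leq C\{f(y')-h_Q\}.
\end{equation*}
As $f$ is Lipschitz, there is $P>0$, independent of $y$, such that
\begin{equation*}
f(y)+P\rho(y)\geq f(y')+|y-y'|\geq h_Q+2\varepsilon'|y-y''| .
\end{equation*}
By (\ref{decay}), $c^\top y\leq C-\varepsilon|y|+C|y-y''|$. Also, since $e^{-x}\leq Cx^{-P}$ for $x>0$, for $\omega\leq1$ we have
\begin{equation*}
\exp\Big\{-\omega\sum_je^{t\rho_j(y)}\Big\}\leq C\omega^{-P}e^{-Pt\rho(y)} .
\end{equation*}
Let $H_Q$ be the affine hull of $T_Q$. For large $t$, these three inequalities bound the integrand by
\begin{equation*}
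C\omega^{-P}\sum_Q\exp\{-th_Q-\varepsilon't\dist(y,H_Q)-\varepsilon|y|\}.
\end{equation*}
In coordinates parallel and orthogonal to $H_Q$, the term indexed by $Q$ integrates to at most $Ct^{\dim T_Q-\dim V}e^{-th_Q}$. The terms with $h_Q>h$ are exponentially smaller than the others, and (\ref{unif}) follows.
\end{proof}

By monotonicity, the same order holds if the terms $e^{t\rho_j}$ carry different weights that stay between two positive constants.

The last proposition locates the saddle point for small $\beta$. It is in the spirit of \cite{cominetti}, and we prove the form that we need. For $i\in A$ let $\omega_i(\beta)=\beta^{-\tau_i}w_i(\beta)$. This function extends continuously to $\beta=0$, with the positive value $1$ if $u_i=0$ and $\log(a_i/u_i)$ if $u_i>0$.

\begin{proposition}\label{saddle}
Suppose that $s^\top y\leq0$ on $K$, and let $U$ be the span of $\{z_i:i\in B\}$. Then $s\in U$, and for small $\beta>0$ there is $\xi=\xi(\beta)\in U$, bounded as $\beta\to0$, such that
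\begin{equation}\label{foc}
\sum_{i\in B}\mu_iz_i=\frac s\beta,\qquad\text{where }\ \mu_i=\omega_i(\beta)\,\beta^{-\alpha_i}e^{z_i^\top\xi}.
\end{equation}
\end{proposition}

\begin{proof}
If $s=0$, then $B=\emptyset$ and we take $\xi=0$. Let $s\neq0$. The constraints of (\ref{lp}) active at $y^*$ are those with $\alpha_i=1$, so by optimality $s$ lies in the span of the corresponding $z_i$. Let $1=\bar\alpha_1>\bar\alpha_2>\cdots$ be the distinct positive values of the $\alpha_i$, and let $B_j=\{i\in B:\alpha_i=\bar\alpha_j\}$. Let $H_j$ be the span of $\{z_i:i\in B_1\cup\cdots\cup B_j\}$, with $H_0=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto $U_j=H_j\cap H_{j-1}^\perp$. Then $U$ is the orthogonal sum of the $U_j$, and $s\in U_1$.

We claim that
\begin{equation}\label{claim}
y\in U_j\setminus\{0\}\ \text{ and }\ z_i^\top y\leq0\text{ for all }i\in B_j\quad\Longrightarrow\quad s^\top y<0 .
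\end{equation}
Such a $y$ is orthogonal to every $z_i$ with $\alpha_i>\bar\alpha_j$. Being a nonzero element of $H_j$, it has $z_i^\top y<0$ for some $i\in B_j$. If $s^\top y\geq0$, then $y^*+\varepsilon y$ solves (\ref{lp}) for small $\varepsilon$. In its list, the entries above $\bar\alpha_j$ are unchanged, those below $\bar\alpha_j$ stay below it, and those equal to $\bar\alpha_j$ do not increase, at least one of them decreasing. This contradicts the choice of $y^*$ and proves (\ref{claim}).

By (\ref{claim}), for any positive numbers $c_i$ the convex function
\begin{equation}\label{convex}
y\mapsto\sum_{i\in B_j}c_ie^{z_i^\top y}-s^\top y,\qquad y\in U_j,
\end{equation}
tends to infinity along every ray from the origin, and so it has a minimizer. Its Hessian is positive definite, because the vectors $\Pi_jz_i$, $i\in B_j$, span $U_j$.

Apply $\Pi_j$ to (\ref{foc}) and multiply by $\beta^{\bar\alpha_j}$. Since $\bar\alpha_1=1$ and $\Pi_js=0$ for $j\geq2$, we obtain the equivalent system
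\begin{equation*}
\sum_{i\in B:\ \alpha_i\leq\bar\alpha_j}\beta^{\bar\alpha_j-\alpha_i}\omega_i(\beta)\,e^{z_i^\top\xi}\,\Pi_jz_i=\Pi_js,\qquad j=1,2,\ldots
\end{equation*}
The left sides and their derivatives in $\xi$ extend continuously to $\beta=0$, where only the terms with $i\in B_j$ remain. At $\beta=0$, the $j$th equation involves only $\Pi_1\xi,\ldots,\Pi_j\xi$. Given the earlier components, it says that $\Pi_j\xi$ is a critical point of a function (\ref{convex}). The system at $\beta=0$ can therefore be solved successively, and its Jacobian is block triangular with positive definite diagonal blocks. The implicit function theorem with a continuous parameter gives a solution $\xi(\beta)$ for small $\beta\geq0$ that is continuous at $0$.
\end{proof}

\section*{Appendix B - Proof of Theorem 2.1}

We first estimate the likelihood. For $x>0$ we have
\begin{equation*}
1-e^{-x}\asymp\min(1,x)=\exp\{-(\log x)^-\}.
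\end{equation*}
For fixed $0\leq a<b<\infty$, the difference $b^\beta-a^\beta$ is $\asymp1$ on compact subsets of $(0,\infty)$, is $\asymp b^\beta$ for $\beta\geq1$, and is $\asymp\beta^{\one(a>0)}$ for $\beta\leq\frac12$. In these three ranges the factor $\beta\lambda_ia_i^{\beta-1}$ of an exact record is $\asymp\lambda_i$, $\asymp\beta\lambda_ib_i^\beta$ and $\asymp\beta\lambda_i$, respectively. We insert these estimates in (\ref{lik}) and leave the factors $e^{-\lambda_iw_i}$ unchanged, noting that $w_i=0$ for $i\notin A$. The following relations then hold uniformly in $y\in\R^d$. For $\beta$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{mid}
L(y/\beta,\beta)\asymp\exp\Big\{-\Phi(y)-\sum_{i\in A}w_ie^{z_i^\top y}\Big\}.
\end{equation}
For $\beta\geq1$,
\begin{equation}\label{large}
L(y,\beta)\asymp\beta^m\exp\Big\{-\beta\Phi_\infty(y)-\sum_{i\in A}\frac{w_i}{a_i^\beta}\,e^{\beta(z_i^\top y+\log a_i)}\Big\}.
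\end{equation}
For $\beta\leq\frac12$, with $\ell=\log(1/\beta)$,
\begin{equation}\label{small}
L(\ell y/\beta,\beta)\asymp\exp\Big\{-\ell\,\Phi_0(y)-\sum_{i\in A}\omega_i(\beta)\,e^{\ell(z_i^\top y-\tau_i)}\Big\}.
\end{equation}
The weights $w_i$, $w_i/a_i^\beta$ and $\omega_i(\beta)$ are $\asymp1$ in their respective ranges.

\medskip
\noindent Proof of item $(i)$: Put $f_\beta(y)=\Phi(y)-s^\top y/\beta$. By (\ref{mid}), on compact subsets of $(0,\infty)$,
\begin{equation}\label{Mmid}
M_s(\beta)\asymp\int_{\R^d}\exp\Big\{-f_\beta(y)-\sum_{i\in A}w_ie^{z_i^\top y}\Big\}dy .
\end{equation}
If $\beta\notin J$, then $f_\beta\leq0$ on some ray in $K$. The integrand is bounded away from zero within distance $1$ of this ray, so $M_s(\beta)=\infty$.

Now let $\beta$ range over a compact subset of $J$. Then $f_\beta(y)\geq\varepsilon|y|$ on $K$, uniformly in $\beta$, and hence $f_\beta(y)\geq\varepsilon|y|-C\dist(y,K)$ on $\R^d$. By (\ref{hoff}),
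\begin{equation*}
\sum_{i\in A}w_ie^{z_i^\top y}\geq\varepsilon'\big(e^{\varepsilon'\dist(y,K)}-1\big).
\end{equation*}
The integrand in (\ref{Mmid}) is therefore at most $Ce^{-\varepsilon|y|}$. It is also bounded away from zero on the unit ball. Thus $M_s\asymp1$ on compact subsets of $J$, which proves $(i)$.

\medskip
\noindent Proof of item $(ii)$: We treat the ends of $J$ separately.

\emph{The limit $\beta\to\infty$.} For $t\in J$, Proposition \ref{growth} with $c=s/t$ shows that $t\Phi_\infty(y)-s^\top y$ grows linearly on $D_\infty$. By (\ref{large}) and Proposition \ref{laplace}, applied with $t=\beta$, $f=\Phi_\infty$, $c=s$ and $D=D_\infty$,
\begin{equation*}
M_s(\beta)\asymp\beta^{m-d+k_\infty}e^{-h_\infty\beta}.
\end{equation*}

\emph{The limit $\beta\downarrow\beta_*>0$.} Define $t$ by $1/t=1/\beta_*-1/\beta$, so that $t\asymp(\beta-\beta_*)^{-1}$. Then $tf_\beta(y)=tf_{\beta_*}(y)+s^\top y$, and this function grows linearly on $K$ because $\beta\in J$. Replacing $y$ by $ty$ in (\ref{Mmid}) gives
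\begin{equation*}
M_s(\beta)\asymp t^d\int_{\R^d}\exp\Big\{-tf_{\beta_*}(y)-s^\top y-\sum_{i\in A}w_ie^{tz_i^\top y}\Big\}dy .
\end{equation*}
By continuity in $\beta$, $f_{\beta_*}\geq0$ on $K$. Its minimum on $K$ is thus $0$, attained on a set of dimension $k_*$. Proposition \ref{laplace} with $c=-s$ and $D=K$ gives $M_s(\beta)\asymp t^{k_*}\asymp(\beta-\beta_*)^{-k_*}$.

\emph{The limit $\beta\to0$ when $\beta_*=0$.} Take $U$, $\xi$ and $\mu_i$ from Proposition \ref{saddle}, so that $\mu_i\asymp\beta^{-\alpha_i}$, and let $V=U^\perp$. We change variables by
\begin{equation*}
\beta\theta=\ell(y^*+y)+\xi+\zeta,\qquad y\in V,\ \zeta\in U,
\end{equation*}
so that $d\theta=\beta^{-d}\ell^{\dim V}dy\,d\zeta$. Let $\psi(x)=e^x-1-x\geq0$ and
\begin{equation*}
G^*=\frac{s^\top(\ell y^*+\xi)}{\beta}-\sum_{i\in B}\mu_i=\frac{\kappa\ell}{\beta}+O(\beta^{-1}).
\end{equation*}
For $i\in B$ we have $w_i\lambda_i=\mu_ie^{z_i^\top\zeta}$. Using $s\in U$ and (\ref{foc}), we get the identity
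\begin{equation}\label{ident}
s^\top\theta-\sum_{i\in B}w_i\lambda_i=G^*-\sum_{i\in B}\mu_i\,\psi(z_i^\top\zeta).
\end{equation}
For $i\in A\setminus B$ we have
\begin{equation}\label{rest}
w_i\lambda_i=\omega_i(\beta)\,e^{z_i^\top(\xi+\zeta)}e^{\ell\rho_i(y)},\qquad\rho_i(y)=z_i^\top(y^*+y)-\tau_i ,
\end{equation}
with $\rho_i(0)\leq0$. By (\ref{ident}), $G_s(\beta)\leq G^*$. Taking $y=\zeta=0$ in (\ref{ident}) and (\ref{rest}) gives $G_s(\beta)\geq G^*-C$. Hence $e^{G^*}\asymp e^{G_s(\beta)}$, and $G_s$ has the stated expansion. If $s\neq0$, a small positive multiple of $s$ is feasible in (\ref{lp}), so $\kappa>0$.

By (\ref{small}) and (\ref{ident}),
\begin{equation}\label{split}
M_s(\beta)\asymp e^{G_s(\beta)}\beta^{-d}\int_U\exp\Big\{-\sum_{i\in B}\mu_i\,\psi(z_i^\top\zeta)\Big\}R(\zeta)\,d\zeta,
\end{equation}
where
\begin{equation*}
R(\zeta)=\ell^{\dim V}\int_V\exp\Big\{-\ell\,\Phi_0\Big(y^*+y+\frac{\xi+\zeta}{\ell}\Big)-\sum_{i\in A\setminus B}w_i\lambda_i\Big\}dy .
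\end{equation*}

To estimate $R$, we use Proposition \ref{laplace} on $V$ with $t=\ell$, $f(y)=\Phi_0(y^*+y)$, $c=0$ and the functions $\rho_i$ in (\ref{rest}). These define the polyhedron $D_0-y^*$, which contains $0$. Since $1\in J$, Proposition \ref{growth} shows that $\Phi_0(y)-s^\top y$ grows linearly on $D_0$. Since $s\in U$, the term $s^\top y$ is constant on $D_0$. So the hypothesis of Proposition \ref{laplace} holds.

Because $\Phi_0$ is Lipschitz and $\xi$ is bounded, the first term in the exponent of $R$ differs from $-\ell f(y)$ by at most $C(1+|\zeta|)$. The coefficients of $e^{\ell\rho_i(y)}$ in (\ref{rest}) lie between $e^{-C(1+|\zeta|)}$ and $e^{C(1+|\zeta|)}$. Proposition \ref{laplace}, including the uniform bound (\ref{unif}), therefore gives for small $\beta$
\begin{align}
R(\zeta)&\leq Ce^{C|\zeta|}\beta^{h_0}\ell^{k_0}&&\text{for all }\zeta\in U,\label{Rup}\\
R(\zeta)&\geq\varepsilon\,\beta^{h_0}\ell^{k_0}&&\text{for }\zeta\text{ in any fixed bounded set}.\label{Rlow}
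\end{align}

It remains to integrate over $U$. Let $I\subseteq B$ attain the maximum that defines $g$. As $\alpha_i>0$ on $B$, the vectors $(z_i)_{i\in I}$ form a basis of $U$. The expansion of any $z_j$, $j\in B$, in this basis involves only indices $i$ with $\alpha_i\geq\alpha_j$, since otherwise exchanging $i$ for $j$ would increase the sum. We use $x_i=z_i^\top\zeta$, $i\in I$, as coordinates on $U$.

For the upper bound, insert (\ref{Rup}) in (\ref{split}) and discard the terms $\mu_i\psi(z_i^\top\zeta)$ with $i\notin I$. Since $\psi(x)\geq\varepsilon\min(x^2,|x|)$, for each fixed $C$ we have
\begin{equation*}
\int_\R e^{C|x|-\mu\psi(x)}dx=O(\mu^{-1/2})\qquad(\mu\to\infty).
\end{equation*}
Every $\mu_i$ tends to infinity, and $\prod_{i\in I}\mu_i^{-1/2}\asymp\beta^{g/2}$. So the integral in (\ref{split}) is at most $C\beta^{h_0+g/2}\ell^{k_0}$.

For the lower bound, restrict the integral to the box $|x_i|\leq\beta^{\alpha_i/2}$, $i\in I$. This box lies in a fixed bounded set and has volume $\asymp\beta^{g/2}$. On it, the property of the basis gives $|z_j^\top\zeta|\leq C\beta^{\alpha_j/2}$, and hence $\mu_j\psi(z_j^\top\zeta)\leq C$, for every $j\in B$. By (\ref{Rlow}), the integral is at least $\varepsilon\beta^{h_0+g/2}\ell^{k_0}$. Therefore
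\begin{equation*}
M_s(\beta)\asymp e^{G_s(\beta)}\beta^{h_0-d+g/2}\ell^{k_0}\qquad(\beta\to0).
\end{equation*}

\emph{Intermediate values of $\beta$.} We showed that $M_s\asymp1$ on compact subsets of $J$. The same holds for $W$, provided that $G_s$ is locally bounded when $\beta_*=0$. Taking $\theta=0$ gives $G_s\geq-\sum_{i\in A}w_i$. Since $s^\top y\leq0$ on $K$, Farkas' lemma gives $s=\sum_{i\in A}c_iz_i$ with $c_i\geq0$. Hence
\begin{equation*}
G_s(\beta)\leq\sum_{i\in A}\sup_{x\in\R}\{c_ix/\beta-w_i(\beta)e^x\},
\end{equation*}
and the right side is finite and continuous in $\beta$. Thus $M_s\asymp W$ on all of $J$, which proves $(ii)$.

\medskip
\noindent Proof of item $(iii)$: By Tonelli's theorem, the normalizing constant of the posterior is $\int M_s\,d\nu$. It is positive because $L>0$ and $\nu\neq0$. By $(i)$ and $(ii)$, it is finite if and only if $\nu$ gives no mass to the complement of $J$ and $\int_JW\,d\nu<\infty$. \qed

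\end{document}
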